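# COMPUTING STATIONARY POINTS FROM A RAY START

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\mathcal X=\{x\in R^n: Ax\le a\}$ be nonempty and let $f(x)=Cx+c$. A point $x$ of a set $\mathcal S$ is *stationary* for $(f,\mathcal S)$ when $(y-x)\cdot f(x)\ge 0$ for every $y$ in $\mathcal S$. Kuhn–Tucker points of quadratic programs and solutions of linear complementarity problems are examples.

Eaves [4] seeks such a point by growing a polytope from a given $x^0$ in $\mathcal X$. He takes constraints $Bx\le b$ which cut $\mathcal X$ down to $x^0$ and relaxes them to form

$$\mathcal X_\theta=\{x: Ax\le a,\ Bx\le b+\theta e\},\qquad \theta\ge0,$$

where $e$ is a vector of ones. Call a map $(X,\Theta):[0,\infty)\to R^n\times[0,\infty)$ a *piecewise linear path* if it is continuous and has finitely many affine pieces. We give a short proof of his theorem in the following form.

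**Theorem:** Suppose $\mathcal X_0=\{x^0\}$. In finitely many pivots, the algorithm of Section 2 produces a piecewise linear path $(X,\Theta)$ with $X(0)=x^0$, $\Theta(0)=0$ and $\Theta(\rho)\to\infty$ as $\rho\to\infty$, such that $X(\rho)$ is stationary for $(f,\mathcal X_{\Theta(\rho)})$ for every $\rho$. When initialized as in [4], it makes exactly the pivots of Eaves's algorithm, for which the same conclusion therefore holds. ☒

His corollary follows as well.

**Corollary:** The last piece of the path supplies either a stationary point of $(f,\mathcal X)$ or a ray $\{x^*+r\bar x: r\ge0\}$ in $\mathcal X$ along which $\bar x\cdot f$ is negative. ☒

The matrix $C$ is arbitrary, the data may be degenerate, and $\mathcal X$ may be unbounded or contain lines.

The pivoting in [4] starts on the boundary $\theta=0$ and would be stuck if it came back. To prevent this, the first basis is found by linear programming, and a lemma on linear programs perturbed at two scales shows that the perturbed system has only one solution with $\theta=0$. The theory of piecewise linear manifolds then gives a final ray, and a separate argument shows that $\theta$ grows along it.

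Here we let the path come back. We give $\theta$ a complementary variable $\sigma$, which alters $f$ but can be positive only when $\theta=0$. This does no harm, because the single point of $\mathcal X_0$ is stationary for every function. A return to $\theta=0$ becomes an ordinary pivot, and what remains is to show that only one ray keeps $\theta$ bounded. That takes one identity. The construction needs no duality theorem, no estimates and no special first basis. Uniqueness at $\theta=0$ enters only in the last sentence of the Theorem, and the Appendix proves it in a few lines by the same calculation.

The path-following argument is Lemke's [7], and the perturbation is the usual lexicographic one [3]. Ray starts at a vertex, with a covering vector interior to the normal cone, are used in [1, 6]. Following a complementary pivot method by parametric pivoting is also familiar [8, Chapter 5]. The opening of the proof of Lemma 2 and the calculation for the Corollary come from [4]. What we add is the pairing of $\theta$ with $\sigma$ and the resulting economy of proof. Other pivoting methods for this problem appear in [2, 9]. Eaves returned to it in [5]; I have not had access to that text, so the comparison above is with [4].

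## 2. ALGORITHM

Translate so that $x^0=0$, and write

$$\mathcal X_\theta=\{x: Gx\le g+\theta h\}.$$

The $k$ rows of $G$ are those of $A$ and $B$, in any order, and $h_i$ is $0$ for a row of $A$ and $1$ for a row of $B$. Since $\mathcal X_0=\{0\}$, we have $g\ge0$, and $Gx\le0$ implies $x=0$. An index set used as a subscript selects rows.

**Step One.** Choose any set $\beta$ of $n$ indices with $g_\beta=0$ and $G_\beta$ nonsingular. Let $\alpha$ consist of the other indices. ☒

Such a set exists. Otherwise some $y\ne0$ would be orthogonal to all rows with $g_i=0$, and its small multiples would lie in $\mathcal X_0$.

Consider the system

$$
\begin{gathered}
Gx+s=g+\theta h,\qquad f(x)+G^T\lambda=\sigma G_\beta^Te,\\
s,\lambda,\theta,\sigma\ge0,\qquad s\cdot\lambda=0,\qquad \theta\sigma=0 .
\end{gathered}\tag{1}
$$

*In every solution of* (1), *$x$ is stationary for $(f,\mathcal X_\theta)$.* Certainly $x\in\mathcal X_\theta$. If $\theta=0$, this set has no other point. If $\theta>0$, then $\sigma=0$, and for $y\in\mathcal X_\theta$,

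$$(y-x)\cdot f(x)=\lambda\cdot(Gx-Gy)=\lambda\cdot(g+\theta h-Gy)\ge0. \tag{2}$$

So it suffices to compute a path of solutions of (1) from $x=0$, $\theta=0$ along which $\theta\to\infty$.

**Step Two.** Let $[\varepsilon]=(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$ with $\varepsilon>0$ small. Put $\hat g_\beta=0$ and $\hat g_\alpha=g_\alpha+[\varepsilon]_\alpha>0$, and replace the two linear equations of (1) by

$$Gx+s=\hat g+\theta h,\qquad f(x)+G^T\lambda=G_\beta^T([\varepsilon]_\beta+\sigma e). \tag{3}$$

Eliminate $x$ by means of $x=G_\beta^{-1}(\theta h_\beta-s_\beta)$, and solve for $s_\alpha$ and $\lambda_\beta$. The result is

$$Wv=q+[\varepsilon],\qquad v=(s,\lambda,\theta,\sigma), \tag{4}$$

where $W$ and $q$ do not depend on $\varepsilon$, and the columns of $s_\alpha$ and $\lambda_\beta$ in $W$ form the $k\times k$ identity. ☒

Let $P$ be the polyhedron of nonnegative solutions of (4). For each nonsingular $k\times k$ submatrix $D$ of $W$, every entry of $D^{-1}(q+[\varepsilon])$ is a nonzero polynomial in $\varepsilon$. Take $\varepsilon$ smaller than every positive root of these finitely many polynomials. Then $P$ is nondegenerate: each vertex has exactly $k$ positive variables, the basic ones, and each edge at the vertex is obtained by raising one nonbasic variable. The feasible bases are the same for all such $\varepsilon$, so in practice the ratio tests are made lexicographically and $\varepsilon$ is never given a value.

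The variables form $k+1$ pairs, namely the $(s_i,\lambda_i)$ and $(\theta,\sigma)$. Call a vertex or edge of $P$ *complementary* if at least one member of each pair vanishes identically on it. The endpoints of a complementary edge are complementary. An unbounded edge is called a *ray*.

**Lemma 1:** Every complementary vertex lies on exactly two complementary edges.

*Proof:* Its $k$ positive variables belong to $k$ different pairs, so exactly one pair has both members zero. Raising a nonbasic variable preserves complementarity if and only if the variable belongs to that pair. ☒

Let $E$ be the face of $P$ on which $s_\beta=0$, $\lambda_\alpha=0$ and $\theta=0$. On it,

$$x=0,\qquad s_\alpha=\hat g_\alpha>0,\qquad \lambda_\beta=u+\sigma e,\qquad\text{where } u=[\varepsilon]_\beta-G_\beta^{-T}c .$$

Thus $E$ is a complementary ray, parametrized by $\sigma\ge\max(0,-\min_i u_i)$. Let $v^0$ be its vertex.

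**Step Three.** Arrive at $v^0$ along $E$. Leave each vertex reached by its other complementary edge, and stop when that edge is a ray. ☒

Each move is one pivot. The vertices $v^0,v^1,\dots$ so visited are distinct. For suppose $v^j=v^i$, with $i<j$, is the first repetition. By Lemma 1, $v^{j-1}$ is either $v^{i+1}$ or, if $i>0$, $v^{i-1}$. Minimality of $j$ forces $j=i+2$, which means that the walk has turned back along an edge, contrary to the rule.

Hence the walk stops at some vertex $v^N$ on a complementary ray. This ray is not $E$, because $v^0$ is visited once and is left by its other edge.

**Lemma 2:** $E$ is the only complementary ray on which $\theta$ is bounded.

*Proof:* Let $\{v+r\bar v: r\ge0\}$ be such a ray, and let $\bar x$ be the corresponding direction of $x$. Then $\bar v\ge0$, $\bar v\neq0$ and $\bar\theta=0$. By (3), $G\bar x=-\bar s\le0$. So $\bar x=0$ and $\bar s=0$, and (3) gives

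$$G^T\bar\lambda=\bar\sigma G_\beta^Te. \tag{5}$$

Complementarity gives $\bar\lambda\cdot s=0$ and $\bar\sigma\theta=0$. Using (3), (5) and $G_\beta x=\theta h_\beta-s_\beta$, we obtain

$$0=\bar\lambda\cdot s=\bar\lambda\cdot(\hat g+\theta h)-\bar\sigma\, e\cdot G_\beta x=\bar\lambda_\alpha\cdot\hat g_\alpha+\theta\,\bar\lambda\cdot h+\bar\sigma\, e\cdot s_\beta .$$

The last three terms are nonnegative, so each is zero. Since $\hat g_\alpha>0$, we get $\bar\lambda_\alpha=0$, and then $\bar\lambda_\beta=\bar\sigma e$ by (5). As $\bar v\ne0$, it follows that $\bar\sigma>0$.

Therefore $\theta=0$ and $s_\beta=0$. This gives $x=0$ and $s_\alpha=\hat g_\alpha>0$, and hence $\lambda_\alpha=0$. The ray lies in $E$, so it is $E$. ☒

The direction $\bar v$ of the final ray consequently has $\bar\theta>0$.

**Step Four.** Keep the bases of $v^0,\dots,v^N$ and put $\varepsilon=0$ in their basic solutions. Join the resulting points by segments, traversed on the intervals $[i,i+1]$, and continue from the last point in the direction $\bar v$ on $[N,\infty)$. Let $(X,\Theta)$ record $x$ and $\theta$ along this path. ☒

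*Proof of the Theorem:* The basic variables are polynomials in $\varepsilon$ that are positive for small $\varepsilon>0$, so they are nonnegative at $\varepsilon=0$. The nonbasic variables remain zero. The vector $\bar v$ is nonnegative and satisfies $W\bar v=0$. Thus the path satisfies the linear equations and sign conditions of (1).

A variable that vanishes on an edge of the walk also vanishes on the corresponding piece of the path, so complementarity holds too. Every point of the path therefore solves (1), and $X(\rho)$ is stationary for $(f,\mathcal X_{\Theta(\rho)})$.

At $v^0$ the variables $s_\beta$ and $\theta$ are nonbasic, whence $X(0)=0$ and $\Theta(0)=0$. Finally, $\Theta(N+r)=\Theta(N)+r\bar\theta\to\infty$. The agreement with Eaves's pivots is checked in the Appendix. ☒

*Proof of the Corollary:* On the last piece $\sigma=0$, because $\bar\theta>0$. Write $x=x^*+r\bar x$ and $\lambda=\lambda^*+r\bar\lambda$ there. If $h\cdot\lambda^*=0$, only rows of $A$ have nonzero multipliers at $x^*$, so (2) holds at $x^*$ for every $y\in\mathcal X$. Otherwise, since $\lambda\cdot\bar s=0$,

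$$\bar x\cdot f(x)=-\lambda\cdot G\bar x=\lambda\cdot(\bar s-\bar\theta h)=-\bar\theta\,h\cdot\lambda\le-\bar\theta\,h\cdot\lambda^*<0$$

for all $r\ge0$. ☒

## 3. SELECTING $x^0$, $(B,b)$, $\beta$

Any feasible point will serve as $x^0$, and Phase 1 of the simplex method finds one. If $(B,b)$ is prescribed, Gaussian elimination on the rows that are tight at $x^0$ yields $\beta$. If it is not, one may adjoin $x\ge x^0$ and $e\cdot x\le e\cdot x^0$, and take for $\beta$ the $n$ lower bounds.

The initialization of [4] is the special case in which two further conditions hold:

(i) $-G_\beta^{-T}c\ge0$, which is Step Three of [4];

(ii) the rows are numbered so that $\beta=\{1,\dots,n\}$, which gives the multipliers the larger perturbations.

Condition (i) can always be met. By Farkas's lemma the tight rows generate $R^n$ as a cone, and a feasible basis representing $-c$ is a suitable $\beta$. Section 2 uses neither condition.

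## 4. EXAMPLE

The following example shows that a return to $\theta=0$ can occur. Let

$$f(x)=(3x_1+1,\ x_1-x_2),\qquad \mathcal X=\{x: x_1+x_2\le0,\ -x_2\le0\},\qquad x^0=0 .$$

Adjoin $-x_1\le0$ as the third row and take $\beta=\{2,3\}$. Then (i) holds but (ii) does not. We have $x=(s_3-\theta,\ s_2)$, and (4) reads

$$
\begin{aligned}
s_1&=\varepsilon-s_2-s_3+\theta,\\
\lambda_2&=\varepsilon^2+\lambda_1-s_2+s_3-\theta+\sigma,\\
\lambda_3&=1+\varepsilon^3+\lambda_1+3s_3-3\theta+\sigma .
\end{aligned}
$$

With $\tau=1+\varepsilon-\varepsilon^2+\varepsilon^3$, the walk is as follows.

| vertex | $x$ | $\theta$ | $\sigma$ | enters | leaves |
|---|---|---|---|---|---|
| $v^0$ | $(0,0)$ | $0$ | $0$ | $\theta$ | $\lambda_2$ |
| $v^1$ | $(-\varepsilon^2,0)$ | $\varepsilon^2$ | $0$ | $s_2$ | $\theta$ |
| $v^2$ | $(0,\varepsilon^2)$ | $0$ | $0$ | $\sigma$ | $s_1$ |
| $v^3$ | $(0,\varepsilon)$ | $0$ | $\varepsilon-\varepsilon^2$ | $\lambda_1$ | $\sigma$ |
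| $v^4$ | $(0,\varepsilon)$ | $0$ | $0$ | $\theta$ | $\lambda_3$ |
| $v^5$ | $(-\tau,\tau+\varepsilon)$ | $\tau$ | $0$ | $s_3$ | none (ray) |

There are three solutions with $\theta=\sigma=0$, and without $\sigma$ the pivoting would halt at $v^2$. At $\varepsilon=0$ the first five vertices all have $x=0$. The path then follows $x=(-\theta,\theta)$ until $\theta=1$ and stays at $(-1,1)$, which is stationary for $(f,\mathcal X)$.

## APPENDIX: AGREEMENT WITH EAVES'S PIVOTS

Assume (i) and (ii). With $\sigma=0$, the equations (3) are those of the perturbed system (6) of [4]. Also $u\ge\varepsilon^ne$ for $\varepsilon\le1$. So $v^0$ has $\sigma=0$ and is Eaves's initial solution, and the first variable raised is $\theta$, as in his algorithm.

From then on both algorithms raise the complement of the variable that has just left the basis. They can part only if the walk reaches a second vertex with $\theta=\sigma=0$. The next lemma excludes this. Its use of the two scales of perturbation is Eaves's idea.

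**Lemma 3:** Under (i) and (ii), for all small $\varepsilon>0$, the only complementary point of $P$ with $\theta=\sigma=0$ is $v^0$.

*Proof:* Put $L=-G_\beta^{-T}C$. At such a point (3) gives $G^T\lambda=G_\beta^T(u+Lx)$ and $G_\beta x=-s_\beta$. Hence

$$0=\lambda\cdot s=\lambda\cdot(\hat g-Gx)=\lambda_\alpha\cdot\hat g_\alpha+(u+Lx)\cdot s_\beta. \tag{6}$$

Let $\gamma=\{i: g_i=0\}$. The polyhedron $Y=\{y: G_\gamma y\le e\}$ is bounded, since small multiples of any recession direction lie in $\mathcal X_0$. By (ii), $G_\gamma x\le\hat g_\gamma\le\varepsilon^{n+1}e$, so $x\in\varepsilon^{n+1}Y$. As $u\ge\varepsilon^ne$, we have $u+Lx>0$ for small $\varepsilon$. Now (6) forces $\lambda_\alpha=0$ and $s_\beta=0$, so the point is $v^0$. ☒

The two algorithms thus visit the same bases and end on the same ray. Both then set $\varepsilon=0$, and so they return the same path.

## BIBLIOGRAPHY

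1. CAO, M. and FERRIS, M. C., A Pivotal Method for Affine Variational Inequalities, *Mathematics of Operations Research* 21 (1996), 44–64.

2. DAI, Y. and TALMAN, A. J. J., Linear Stationary Point Problems on Unbounded Polyhedra, *Mathematics of Operations Research* 18 (1993), 635–644.

3. DANTZIG, G. B., *Linear Programming and Extensions*, Princeton University Press (1963), Chapter 10.

4. EAVES, B. C., Computing Stationary Points, Technical Report, Department of Operations Research, Stanford University (March 1977); also *Mathematical Programming Study* 7 (1978), 1–14. Step and equation numbers refer to the report.

5. EAVES, B. C., Computing Stationary Points, Again, in *Nonlinear Programming 3*, eds. O. L. Mangasarian, R. R. Meyer and S. M. Robinson, Academic Press (1978), 391–405.

6. KIM, Y., HUBER, O. and FERRIS, M. C., A Structure-Preserving Pivotal Method for Affine Variational Inequalities, *Mathematical Programming* 168 (2018), 93–121.

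7. LEMKE, C. E., Bimatrix Equilibrium Points and Mathematical Programming, *Management Science* 11 (1965), 681–689.

8. MURTY, K. G., *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann (1988).

9. PANG, J.-S., A Column Generation Technique for the Computation of Stationary Points, *Mathematics of Operations Research* 6 (1981), 213–224.
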